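# A FACTORIAL LAW FOR THE EXTRACTION GAP: POLYNOMIAL MESSAGE PASSING ON PLANTED MODEL RB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistic can be quadratic in a constraint instance and still be difficult to extract from the anonymous graph of that instance. For planted Model RB with $n$ variables and domain size $q$, a recent paper computed the optimal quadratic signal $\Lambda_2$ and observed that trained graph neural networks fall increasingly short of it. We ask what polynomial degree message passing needs in order to recover this signal. On the anonymous microstructure multigraph, we prove that detection by networks of degree $D$, with arbitrary width and weights, is governed up to subpolynomial factors by
$$\Lambda_2\cdot\min\{1,\;D!/q^3\}.$$
Thus anonymity costs a factor $q^3$, and degree $D$ recovers a factor $D!$. The gap in the detection exponent closes at degree $(3+o(1))\log q/\log\log n$. The loss comes from the random number of constraints on each variable. An explicit non-backtracking iteration, with a small correction, attains the whole trade-off.

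## 1 INTRODUCTION

Message passing aggregates information along trees, so it seems well suited to any signal carried by two adjacent edges. Planted Model RB has such a signal. Anonymous (2027) showed that single constraints reveal nothing about the planted assignment, while pairs of constraints sharing a variable have squared signal-to-noise ratio $\Lambda_2\asymp m^2/(nq^3)$, where $m$ counts constraints. Yet the networks trained in that work need markedly more constraints than a pair score does. The authors call this the *empirical extraction gap*. Their theorems concern the labeled instance and do not address it.

The sum of squared node degrees illustrates the difficulty. The graph has one node for each value of each variable. If a variable lies in $d$ constraints on average, planting raises this sum by order $nd^2$. Variation among values of the same variable contributes noise of order $\sqrt n\,d\,q^{3/2}$, which gives the scale $\Lambda_2$. Variation between variables contributes noise of order $\sqrt n\,d\,q^3$. A detector that knows the variables can subtract the larger noise. An anonymous network must cancel it in some other way.

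This raises three questions: (i) whether a network of bounded degree can cancel that noise; (ii) whether any polynomial network reaches the scale $\Lambda_2$; and (iii) how the required number of constraints depends on the degree.

Earlier comparisons of trees with general polynomials describe two extremes. Trees are optimal for rank-one estimation (Montanari & Wein, 2022) and, at constant degree, for planted subgraph detection (Yu et al., 2024). Finitely many tree counts are powerless against a balanced planted partition, whose signal lies in cycles (Dan, 2026). In this paper, we show that Model RB lies between these extremes and determine the trade-off. Our contributions are as follows.

- We bound the squared signal-to-noise ratio of every degree-$D$ network by $n^{o(1)}\Lambda_2D!/q^3$ whenever $\Lambda_2\le q^3$.
- We construct a network that detects the planted assignment whenever $\Lambda_2\min\{1,D!/q^3\}$ is polynomially large.
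- We obtain the exact detection exponent at every degree of order $\log n/\log\log n$. At bounded degree, the AUC tends to $1/2$ below this exponent.

## 2 Problem Setup and Preliminaries

### 2.1 Null and planted distributions

A binary Model RB instance has $n$ variables with domain $[q]$ and $m$ constraints (Xu & Li, 2000). Each constraint independently takes a uniform pair of variables as its *scope*. Its *table* forbids exactly $pq^2$ of the $q^2$ *cells*.

Under $\mathbb P_0$, the tables are independent and uniform. Under $\mathbb P_1$, a uniform hidden assignment is drawn first. The tables are then independent and uniform subject to allowing it (Xu et al., 2007).

**Assumption 1 (Scaling).** The tightness $p$ converges in $(0,1)$, and
$$q\sim n^\alpha,\qquad m=n^{\beta+o(1)},\qquad 2\le D=(\gamma+o(1))\frac{\log n}{\log\log n},$$
for fixed $0<\alpha<1$, $1<\beta<1+2\alpha$ and $\gamma\ge0$. In particular, $D!=n^{\gamma+o(1)}$.

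We assume this throughout. For $\beta>1+2\alpha$, the minimum node degree already solves the problem. Planting lowers the degree of a planted node by order $d=2m/n$, while Bernstein's inequality bounds all degree fluctuations by $O(q\sqrt{d\log n})$ with high probability.

Write $\operatorname{SNR}^2(f)=(\mathbb E_1f-\mathbb E_0f)^2/\operatorname{Var}_0f$.

**Proposition 2.1 (Anonymous, 2027, Theorems 3.4 and 3.8, Proposition 3.6).** Consider polynomials in the table entries whose coefficients may depend on the scopes. At degree two, the largest $\operatorname{SNR}^2$ is
$$\Lambda_2\sim2\Big(\frac p{1-p}\Big)^2\frac{m^2}{nq^3}.$$
If $\Lambda_2\to0$, the largest $\operatorname{SNR}^2$ at degree $O(\log n)$ tends to zero.

The last assertion is stated there for $\alpha>1/2$. Its proof, in Appendices C.8–C.9 of that paper, uses only $0<\alpha<1$.

### 2.2 Graph encoding and message-passing degree

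**Definition 2.2 (Anonymous microstructure multigraph).** The nodes are the pairs $(i,x)\in[n]\times[q]$. The nodes of each variable form a clique. A constraint on $\{i,i'\}$ adds an edge between $(i,x)$ and $(i',x')$ for each forbidden cell $(x,x')$. Parallel edges are kept. The adjacency matrix is $A$, and nodes carry no labels.

**Definition 2.3 (Polynomial message passing).** Start from the all-ones feature $\mathbf 1$, of degree zero. New features are formed by:

- linear combinations, which take the largest degree;
- entrywise products, which add degrees;
- aggregation $\mathbf u\mapsto A\mathbf u$, which adds one to the degree;
- pooling $\mathbf u\mapsto J\mathbf u$, with $J$ the all-ones matrix, which preserves the degree.

The class $\mathcal T_D$ consists of the outputs $\mathbf 1^\top\mathbf u$ of degree at most $D$. The weights may depend arbitrarily on $(n,q,m,p)$.

This covers sum-aggregation networks of any width with polynomial activations, virtual nodes and polynomial readouts. By induction on the operations, $\mathcal T_D$ is the span of the counts
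$$\hom(F,A)=\sum_{\varphi:V(F)\to[n]\times[q]}\ \prod_{uv\in E(F)}A_{\varphi(u)\varphi(v)}$$
over forests $F$ with at most $D$ edges. Its members have degree at most $D$ in the table entries.

## 3 Message-Passing Detectability of the Planted Assignment

All proofs are in Appendix B.

### 3.1 The cost of anonymity

**Theorem 3.1 (Factorial lower bound).** If $\Lambda_2\le q^3$, then uniformly over $f\in\mathcal T_D$,
$$(\mathbb E_1f-\mathbb E_0f)^2\le n^{o(1)}\,\frac{\Lambda_2\,D!}{q^3}\,\operatorname{Var}_0f. \tag{1}$$

Each tree with at least two edges brings its own fluctuation from the random scopes. These fluctuations are asymptotically independent, so a bounded collection of trees cannot cancel them.

**Corollary 3.2 (Chance performance at bounded degree).** If $D$ is fixed and $\beta<\frac12+3\alpha$, the AUC of every sequence $f_n\in\mathcal T_D$ tends to $1/2$.

In the classical range $\alpha>1/2$, this covers every $1<\beta<1+2\alpha$. Bounded-degree networks then fail up to the exponent at which the minimum node degree reveals the answer.

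### 3.2 A matching network

**Theorem 3.3 (Factorial amplification).** Suppose $\Lambda_2\min\{1,D!/q^3\}\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Then there are a fixed $\delta>0$ and $f\in\mathcal T_D$, with $\mathbb E_1f\ne\mathbb E_0f$, such that for large $n$,
$$\operatorname{Var}_0f+\operatorname{Var}_1f\le n^{-\delta}(\mathbb E_1f-\mathbb E_0f)^2. \tag{2}$$
Thresholding $f$ therefore distinguishes $\mathbb P_1$ from $\mathbb P_0$ with error $O(n^{-\delta})$.

To describe the network, put $\lambda=m/\binom n2$ and
$$\hat A=\frac{A-p\lambda J}{pq\sqrt d},\qquad y=\hat A\mathbf 1,\qquad \Phi=\operatorname{diag}(y)^j.$$
For odd $j$ and odd $k\ge3$, its main term is
$$f_0=\frac1{q\sqrt n}\,y^\top\Phi\,\big[(\hat A^2-I)\,\Phi\big]^k\,y, \tag{3}$$
which has degree $(k+1)(j+2)$.

The intuition is as follows. On features that are constant within each variable, subtracting $I$ cancels backtracking, and the iteration grows only exponentially in $k$. On features that sum to zero within each variable, $\hat A$ is nearly zero. There the subtraction has nothing to cancel, and each step multiplies by $-\Phi$. Differences within variables are therefore amplified by a high Gaussian moment, which produces the factorial.

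### 3.3 The extraction threshold

**Corollary 3.4 (Exact exponent).** Let
$$\beta_*(\gamma)=\frac{1+3\alpha}2+\frac{\max\{3\alpha-\gamma,\,0\}}2.$$
If $\beta<\beta_*(\gamma)$, then $\sup_{f\in\mathcal T_D}\operatorname{SNR}^2(f)\to0$. If $\beta>\beta_*(\gamma)$, some $f\in\mathcal T_D$ satisfies (2).

The first summand is the pair threshold, and the second is the extraction gap. At $\alpha=0.6$, for example, the pair threshold is $m=n^{1.4}$. Bounded-degree networks remain at chance for all $1<\beta<2.2$. The gap closes at degree $(1.8+o(1))\log n/\log\log n$.

## 4 Conclusion

For polynomial message passing, the extraction gap exists independently of training and sample size. In squared signal-to-noise ratio it equals $\max\{1,q^3/D!\}$, up to subpolynomial factors.

The results concern binary constraints and the multigraph encoding. The experiments of Anonymous (2027) merge parallel edges and use non-polynomial networks, which our theorems do not cover. At growing degree, our lower bound concerns mean separation relative to variance, as Proposition 2.1 does.

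# Appendix

## A NOTATION

Put $\ell=\log n$ and $s=\sqrt n\,d/q^3$, so that $s^2\asymp\Lambda_2/q^3$. Recall that $d=(n-1)\lambda$. The positive constants $C,c$ may change between lines and depend only on the parameters of Assumption 1. That assumption gives
$$\frac1q,\quad\frac qn,\quad\frac{\sqrt d}q,\quad\frac{1+\lambda}{\sqrt d}\ \le\ n^{-c}.$$
We write $X\lesssim Y$ for $|X|\le n^{o(1)}Y$. Note that $C^D\ell^C\lesssim1$, $\ell^D=n^{o(1)}D!$ and $D=o(\ell)$.

A forest $F$ has $e(F)$ edges and $v(F)$ vertices. Unrooted forests have no isolated vertices, and at most $C^D$ of them have at most $D$ edges. The paths with one and two edges are $P_1$ and $P_2$. For linear combinations of forests, of rooted trees, or of statistics indexed by them, set
$$\Big\|\sum_Fc_FF\Big\|=\sum_F|c_F|\,\ell^{e(F)/2}.$$
This norm is submultiplicative.

The Hermite polynomial of variance $v$ is $\mathrm{He}_i(X;v)=\mathbb E(X+\sqrt{-v}\,\zeta)^i$, with $\zeta$ standard normal. Minkowski's inequality gives
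$$\|\mathrm{He}_i(X;v)\|\le(\|X\|+\sqrt{iv})^i. \tag{A.1}$$
If $H$ has $i_B$ components of each type $B$, its *Wick monomial* is ${:}X_H{:}=\prod_B\mathrm{He}_{i_B}(X_B;|\mathrm{Aut}\,B|)$.

All our statistics are invariant under relabeling the values of a variable. Under $\mathbb P_1$ we may therefore assume that every table spares the cell $(1,1)$.

## B TECHNICAL PROOFS AND DERIVATIONS

### B.1 Poissonization

Let $\mathsf E_{h,z}$ denote expectation under hypothesis $h$ when the number of constraints is Poisson with mean $z$. Write $\mathsf E_h$ and $\mathsf{Var}_h$ when $z=m$.

If $X$ is a polynomial in $A$, then $\mathsf E_{h,z}X$ is a polynomial in $z$ of no larger degree. The expectation with exactly $N$ constraints is obtained by applying the linear map
$$\mathcal L_N:z^i\mapsto N(N-1)\cdots(N-i+1).$$
We allow complex $z$ in the disc $\mathbb D=\{|z-m|\le4\sqrt{\ell m}\}$, and put
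$$\theta=z/m-1,\qquad\tau=\sqrt{nd}\,\theta=O(\sqrt\ell).$$

**Lemma B.1 (Return to a fixed number of constraints).**

(i) If $P$ is a polynomial of degree at most $D$, $0\le i\le D$ and $m-D\le N\le m$, then $|\mathcal L_NP^{(i)}|\le2(\ell/m)^{i/2}\sup_{\mathbb D}|P|$.

(ii) If $X$ has degree at most $D$ in $A$, then $\mathbb E_hX^2\le CD^2\,\mathsf E_hX^2$.

*Proof.* (i) We have $\mathcal L_Ne^{w(z-N)}=((1+w)e^{-w})^N$. Its modulus is at most $e^{N|w|^2}$ for $|w|\le1/2$. Cauchy's estimate at radius $\sqrt{r/N}$ gives $|\mathcal L_N(z-N)^r|\le(e^2Nr)^{r/2}$ for $1\le r\le D$.

Two more Cauchy estimates, at radius $\sqrt{\ell m}$, bound the $r$th Taylor coefficient of $P^{(i)}$ at $N$ by $(\ell m)^{-r/2}(\ell/m)^{i/2}\sup_{\mathbb D}|P|$. Sum over $r\le D=o(\ell)$.

(ii) Let $P(N)$ be the expectation of $X^2$ with $N$ constraints. It is a polynomial of degree at most $2D$, nonnegative at positive integers. Let $M$ be the maximum of $|P|$ on $[m-\sqrt m,m+\sqrt m]$. Markov's polynomial inequality gives $|P'|\le4D^2M/\sqrt m$ there. Hence $P\ge M/2$ at $c\sqrt m/D^2$ integers of the interval. Each has Poisson probability at least $c/\sqrt m$. □

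### B.2 Diagram expansion

For a tree $T$ and a forest $F$, define
$$Y_T=\frac{\hom(T,\hat A)}{q\sqrt n},\qquad Z_T=Y_T-\mathsf E_0Y_T,\qquad Z_F=\prod_{T\text{ component of }F}Z_T.$$
The $Z_F$ with $e(F)\le D$, including $Z_\emptyset=1$, span $\mathcal T_D$.

Let $\nabla_eX$ be the change in $X$ when one null constraint with scope $e$ is added. For a forest $H$, fix a copy on $[n]$, put $\nabla_H=\prod_{e\in H}\nabla_e$, and define
$$\widehat X_z(H)=\frac{\lambda^{e(H)/2}\,n^{v(H)/2}}{|\mathrm{Aut}\,H|}\,\mathsf E_{0,z}\nabla_HX.$$

A *diagram* on $F$ consists of three partitions.

1. The components are partitioned into *clusters*.
2. The vertices of each cluster are partitioned into *classes*, which represent variables. An edge inside a class is a *loop*.
3. The other edges are partitioned into *groups*, which represent constraints. All edges of a group join the same two classes.

The components of each cluster must be connected through shared groups. Groups of sizes one and two are *singles* and *pairs*. A diagram on $(F,H)$ is a diagram on $F\sqcup H$ in which no class contains two vertices of $H$ and no edge of $H$ is a single.

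The *image* of a cluster is the connected multigraph whose vertices are its classes and whose edges are its groups. Suppose the cluster has $K$ components, $L$ edges and $t$ singles, and its image has cycle rank $g$. Its *excess* is
$$r=\#\text{loops}+\sum_{\text{groups }Q}(|Q|-2)_+.$$
The *defect* $\Delta$ of a diagram is the sum of $g+r+(K-2)_+$ over its clusters.

Give the vertices independent uniform values $x_u\in[q]$. For a group $Q$, with its edges oriented consistently, let
$$\pi_h(Q)=\mathbb E\prod_{uv\in Q\cap F}\frac{\mathsf B(x_u,x_v)}p.$$
Here $\mathsf B$ indicates the forbidden cells of one table under hypothesis $h$, and the expectation is over that table. The *factor* of $Q$ is $(1+\theta)\pi_h(Q)-\mathbf 1\{|Q|=1\}$, with $1+\theta$ omitted if $Q$ meets $H$. The factor of a loop $uv$ is $(\mathbf 1\{x_u\ne x_v\}-p\lambda)/p$.

**Lemma B.2 (Weights and counts).** Let $e(F)+e(H)\le2D$ and $X=\prod_{T\in F}Y_T$.

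(i) The expectation $\mathsf E_{h,z}X$ is a sum over diagrams on $F$. Likewise, $|\mathrm{Aut}\,H|\widehat X_z(H)$ is a sum over diagrams on $(F,H)$, with $h=0$. Each diagram contributes the product of its cluster weights
$$(1+O(L^2/n))\;n^{1-K/2-g}\,d^{(t-r)/2}\;\mathbb E_x\prod(\text{factors}). \tag{B.1}$$
The prefactor does not depend on $(h,z)$. For $X=Z_F$, subtract from the weight of each one-component cluster its value at $(h,z)=(0,m)$.

(ii) The number of diagrams on $(F,H)$ with $t$ singles in total and defect $\Delta$ is at most
$$C^D\,|\mathrm{Aut}\,H|\;\ell^{(e(F)-e(H)-t)/2+C\Delta}.$$

*Proof.* (i) Fix the variable assigned to each vertex and expand the moment into cumulants. A joint cumulant of a compound Poisson sum is its rate times the joint moment of one summand. This gives the groups and their factors, with an extra $\lambda$ for each group. The operator $\nabla_H$ retains the terms in which every added constraint supplies an edge.

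The sum over assignments of variables factorizes over clusters, which also proves the statement about centering. A cluster with $e$ groups has $e+1-g$ classes, and $e-L/2=(t-r)/2$. Up to a factor $1+O(L^2/n)$, its prefactor is $n^{e+1-g}\lambda^en^{-K/2}d^{-L/2}$, as claimed.

A component $H'$ of $H$ fixes $e(H')+1$ classes and supplies $e(H')$ groups. Together with the normalization of $\widehat X$, this contributes $n^{-1/2}(n\lambda)^{-e(H')/2}$. Up to the same error, that is the normalization of a component of $F$.

(ii) For each edge of $H$, choose a representative from $F$ in its group. For each edge of $F$, record its orientation, whether it is a representative, and whether it is a loop, a single, in a pair or in a larger group. There are $C^D$ records.

At most $(e(F)-e(H)-t)/2$ pairs lie within $F$, and each costs at most $\ell$ choices. At most $3\Delta$ edges lie in larger groups, at the same cost each.

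Now glue $F$ along the groups and contract the loops. A cluster yields a connected graph if $K\le2$, and at most $K\le3(K-2)$ components otherwise. At most $3\Delta$ further vertex identifications therefore produce the images. Finally, the representatives can be identified with $H$ in at most $|\mathrm{Aut}\,H|$ ways. □

Each unit of defect contributes a factor $n^{-c}$ to (B.1). This remains true after absorbing the loop factors $O(1+\lambda)$, which we do from now on. It also remains true if $n^{-g}$ is weakened to $(q/n)^g$. Since a unit of defect multiplies the count by only $\ell^C$, all sums over $\Delta$ below are geometric.

### B.3 Inverting the folding matrix

A *folding* of a tree $T$ is a diagram on $T$ of defect zero. Its image is a tree, and its groups are singles or pairs. Let $a(T,H)$ count the foldings whose singles form, in the image, a tree isomorphic to $H$. We call this tree the *core*. The linear map $a:T\mapsto\sum_Ha(T,H)H$ is unitriangular with respect to the number of edges.

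**Lemma B.3 (Norm of the inverse).** If $e(H)\le D$, then $\|a^{-1}H\|\le(6\sqrt\ell)^{e(H)}$.

*Proof.* Define $a_\bullet$ in the same way for rooted trees. The core must contain the root and may consist of the root alone. Let $T^+$ be $T$ with a new root attached to the old one. If $H=H_0^+$, put $H^-=H_0$, and otherwise put $H^-=0$.

A rooted tree is a multiset of *branches*, which are rooted trees whose root has degree one. Identify a core $H$ with its Wick monomial $\chi_H$ in independent Gaussians indexed by branches $B$, of variance $|\mathrm{Aut}\,B|$. Two rules hold.

First, $a_\bullet$ turns gluing at the root into multiplication. A folding of the glued tree restricts to a folding of each part. The two images meet in a rooted subtree covered once by each part. No remaining single can lie beyond that subtree, so it consists of entire branches of the two cores, matched by isomorphisms. Conversely, every such matching gives a folding. This is Wick's product formula.

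Second, if $a_\bullet T=\sum c_H\chi_H$, then $a_\bullet T^+=\sum c_H(\chi_{H^+}+\chi_{H^-})$. Indeed, the new edge either stays single or pairs with the only root edge of the old core.

Thus $\psi_H=a_\bullet^{-1}\chi_H$ satisfies
$$\psi_{H^+}=(\psi_H)^+-\psi_{H^-},\qquad\psi_H=\prod_B\mathrm{He}_{i_B}(\psi_B;|\mathrm{Aut}\,B|).$$
We show by induction that $\|\psi_H\|\le(3\sqrt\ell)^{e(H)}$. For a branch $B$ with $e$ edges, $i_B|\mathrm{Aut}\,B|\le\ell^e$. The first identity gives
$$\|\psi_B\|+\ell^{e/2}\le(3\sqrt\ell)^e\big(\tfrac13+\tfrac19+\tfrac13\big).$$
The second identity and (A.1) complete the induction.

For an unrooted tree, let $\partial T=\sum T'\otimes T''$. The sum is over oriented edges, and $T',T''$ are the rooted trees left by deleting the edge. Cutting a folding at a core edge shows that $\partial a=(a_\bullet\otimes a_\bullet)\partial$. Hence $\partial a^{-1}H=\sum\psi_{H'}\otimes\psi_{H''}$. Each tensor $T'\otimes T''$ determines $T$, so
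$$\|a^{-1}H\|\le\sqrt\ell\cdot2e(H)\,(3\sqrt\ell)^{e(H)-1}\le(6\sqrt\ell)^{e(H)}.\qquad\square$$

### B.4 Null coefficients and planted shifts

Let $\xi_B$, indexed by unrooted trees, be independent centered Gaussians of variance $|\mathrm{Aut}\,B|$.

**Lemma B.4 (Null coefficients).** Let $e(F),e(H)\le D$ and $z\in\mathbb D$. Up to an error $\lesssim n^{-c}\ell^{(e(F)-e(H))/2}$, the number $(\widehat{Z_F})_z(H)$ is the coefficient of ${:}\xi_H{:}$ in
$$\prod_{T\in F}\Big(\sum_Ba(T,B)\,\xi_B+a(T,P_1)\,\tau\Big). \tag{B.2}$$

*Proof.* Under the null, a single contributes $\sqrt d\,\theta=\tau/\sqrt n$. A centered one-component cluster without singles gains a factor $O(L|\theta|)$, and $\sqrt n|\theta|\le n^{-c}$.

A diagram with $t$ singles therefore has weight at most $C^D\ell^{t/2}n^{-c\Delta}$. It gains another $n^{-c}$ unless every cluster is either one component with one single, or two components with no singles. By Lemma B.2(ii), only defect-zero diagrams of this form remain. Their clusters have weights $\tau$ and $1$, respectively, with relative error $O(C^Ln^{-c})$.

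There are $a(T,P_1)$ clusters of the first kind on $T$. In the second kind, the two images are subtrees of a tree, and their intersection is the core of each. There are thus $\sum_Ba(T,B)a(T',B)|\mathrm{Aut}\,B|$ such clusters on $T,T'$. There are $a(T,B)|\mathrm{Aut}\,B|$ on $T$ and a component $B$ of $H$.

By Wick's formula, the total is the expectation of ${:}\xi_H{:}$ times (B.2). Divide by $\mathbb E[{:}\xi_H{:}^2]=|\mathrm{Aut}\,H|$. □

Let $a^*(T)$ count the foldings with exactly two singles such that these two are adjacent in $T$ itself. This is a stronger requirement than adjacency in the image. The amplification in Theorem 3.3 comes from this difference between $a^*(T)$ and $a(T,P_2)$.

**Lemma B.5 (Planted shifts).** For forests and trees with at most $D$ edges:

(i) If $s=O(1)$, then $\mathsf E_{1,z}Z_F-\mathsf E_{0,z}Z_F\lesssim s\,\ell^{e(F)/2}$ on $\mathbb D$.

(ii) For any $s$, $\mathsf E_1Y_T-\mathsf E_0Y_T-s\,a^*(T)\lesssim s\,n^{-c}\ell^{e(T)/2}$.

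*Proof.* Write $\pi_1=\pi_0+(\pi_1-\pi_0)$ and expand. Call the groups that take the second summand *marked*.

A cluster with exactly one marked group has weight zero. Its other factors are invariant under permuting the values in each class separately, so we may average the marked factor over the spared cell. This average turns the planted table law into the null law.

Next, couple the two table laws by moving a forbidden cell $(1,1)$ to a uniformly chosen allowed cell. This gives
$$|\pi_1(Q)-\pi_0(Q)|\le C^{|Q|}\Big(q^{-2}+\sum_{uv\in Q}\mathbf 1\{x_u=x_v=1\}\Big).$$
In a cluster, $i\ge2$ marked groups touch at least $i+1-g$ classes. After expanding the product of these bounds, each touched class costs a factor $1/q$. Hence the value average is at most
$$C^Lq^{-(i+1-g)}. \tag{B.3}$$
Marked singles contribute at most $d^{i/2}$, and unmarked singles at most one. The cluster weight is therefore at most $C^Ls(\sqrt d/q)^{i-2}$, times $n^{-c}$ per unit of defect. The difference in (i) has at least one cluster with marked groups. The bounds in Lemma B.4 for the other clusters, together with Lemma B.2(ii), prove (i).

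In (ii), $\theta=0$, so every single is marked. A term gains $n^{-c}$ unless $\Delta=0$ and the marked groups are exactly two singles. Each of these has factor
$$\frac{q^{-2}-\mathbf 1\{x_u=x_v=1\}}{1-q^{-2}}. \tag{B.4}$$
If they are not adjacent in $T$, the value average is $O(C^Lq^{-4})$.

If they are adjacent, their three vertices lie in different classes and span no other edge. Condition on these three values being $1$. With probability $1-O(L^2/q)$, every pair occupies two distinct cells other than $(1,1)$. The value average is thus $q^{-3}(1+O(C^L/q))$. The weight is $s(1+O(C^L/q))$, which proves (ii). □

### B.5 The factorial lower bound

*Proof of Theorem 3.1.* The hypothesis gives $s=O(1)$. For a tree $B$, let $X_B$ be the combination of the $Z_T$ whose coefficients are those of $a^{-1}B$. With exactly $m$ constraints, $X_{P_1}=Z_{P_1}=0$. Up to a constant, every $f\in\mathcal T_D$ can therefore be written as
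$$f=\sum_Hc_H\,{:}X_H{:},$$
over nonempty forests with at most $D$ edges and no component $P_1$. Use this formula to define $f$ in the Poisson model, and set $c_H=0$ for other forests.

Put $M=\sum_H|c_H|\ell^{e(H)/2}$. By Lemma B.3 and (A.1), the expansion of $f$ in the $Z_F$ has norm at most $8^DM$. Lemmas B.5(i) and B.1(i) give
$$\mathbb E_1f-\mathbb E_0f\lesssim sM. \tag{B.5}$$
The substitution in (B.2) sends $X_B$ to $\xi_B$ for $B\ne P_1$. Hence, uniformly on $\mathbb D$ and over forests $H$,
$$\widehat f_z(H)-c_H\lesssim n^{-c}M\ell^{-e(H)/2}. \tag{B.6}$$

Choose $H$, with $\nu$ edges, such that $|c_H|\ell^{\nu/2}\ge C^{-D}M$. Let $\kappa$ be the order-$\nu$ Hoeffding kernel of $\mathbb E_0[f\mid\text{scopes}]$, viewed as a function of $m$ independent scopes. The expected change from adding a uniform null constraint is the derivative $\partial_z$ of the Poisson expectation. The value of $\kappa$ on the edges of $H$ is therefore
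$$\kappa(H)=\sum_{H'\subseteq H}(-1)^i\,\mathcal L_{m-\nu}\,\partial_z^i\,\mathsf E_{0,z}\nabla_{H'}f,\qquad i=\nu-e(H'),$$
where $H'$ ranges over edge subsets.

Multiply by $\lambda^{\nu/2}n^{v(H)/2}/|\mathrm{Aut}\,H|$. By (B.6) and Lemma B.1(i), the term $H'=H$ becomes $(1+o(1))c_H$.

For the other terms, $v(H)-v(H')\le3i/2$, because $H$ has no component $P_1$. Also $|\mathrm{Aut}\,H'|\le\ell^{2i}|\mathrm{Aut}\,H|$, because automorphisms fixing the endpoints of the deleted edges extend to $H$. Since $\lambda/m=1/\binom n2$, each such term is $\lesssim(\ell^Cn^{-1/4})^iM\ell^{-\nu/2}$. Their sum is $o(|c_H|)$.

Summing over the copies of $H$ on $[n]$ now yields
$$\operatorname{Var}_0f\ge\binom m\nu\mathbb E\kappa^2\ge(1-o(1))\frac{\lambda^\nu n^{v(H)}}{|\mathrm{Aut}\,H|}\,\kappa(H)^2\ge(1-o(1))c_H^2\ge n^{-o(1)}\ell^{-D}M^2.$$
Together with (B.5), this proves (1). □

### B.6 Separating scope noise from table noise

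From now on $z=m$. Let $f=\sum c_TY_T$, over trees with at most $D$ edges. We use two statistics that depend only on the scopes.

- The statistic $\bar f$ is the average of $f$ over fresh null tables on the same scopes.
- The statistic $f^\circ$ is $f$ with every table replaced by the constant $p$, and every clique block by the all-ones matrix.

Their expansions use the same diagrams. For $f^\circ$, replace each $\pi_h(Q)$ and each $\mathbf 1\{x_u\ne x_v\}$ by one.

Let $\mu_e$ be the number of constraints with scope $e$. Let $\Pi$ be the orthogonal projection onto the span of the products $\prod_{e\in H}(\mu_e-\lambda)$, where $H$ ranges over trees on subsets of $[n]$. Then $\Pi\bar f$ is determined by the numbers $\widehat f(H)$ for trees $H$.

**Lemma B.6 (Noise bounds).**

(i) For every tree $H$, $\widehat f(H)-\widehat{f^\circ}(H)\lesssim q^{-1}\|f\|\ell^{-e(H)/2}$.

(ii) $\mathsf{Var}\,(I-\Pi)f^\circ\lesssim\|f\|^2/n$ and $\mathsf{Var}\,(I-\Pi)(\bar f-f^\circ)\lesssim\|f\|^2/(nq^2)$.

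(iii) For $h=0,1$, $\mathsf{Var}_h(f-\bar f)\lesssim\|f\|^2(q^{-3}+dq^{-4})$.

*Proof.* With probability $1-O(L^2/q)$, vertices in the same class receive distinct values. The value averages for $\bar Y_T$ and $Y_T^\circ$ therefore differ by $O(C^L/q)$. Lemma B.2 proves (i).

A covariance is a sum over one-cluster diagrams on $T\sqcup T'$. In the orthogonal Poisson expansion
$$\operatorname{Cov}(X,X')=\sum_{i\ge1}\frac{\lambda^i}{i!}\sum_{e_1,\dots,e_i}\mathsf E[\nabla_{e_1}\cdots\nabla_{e_i}X]\;\mathsf E[\nabla_{e_1}\cdots\nabla_{e_i}X'],$$
the scopes $e_1,\dots,e_i$ correspond to the groups meeting both trees. Thus $I-\Pi$ retains the diagrams in which these groups do not form a tree. Such diagrams have $g\ge1$, which gives the factor $1/n$. For $\bar f-f^\circ$, each tree gives a further $1/q$. This proves (ii).

For (iii), let $w_h(T)$ be the value average with each $\pi_h(Q)$ restricted to the edges in $T$, and with the singles and loops of $T'$ omitted. Define $w_h(T')$ symmetrically, and let $w_h(T\cup T')$ be the full average. In the variance, a diagram carries
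$$w_h(T\cup T')-w_h(T)w_0(T')-w_0(T)w_h(T')+w_0(T)w_0(T'). \tag{B.7}$$
If it has singles and $h=0$, this vanishes. There are three remaining cases.

*Singles in both trees.* Only the first term survives. The $t\ge2$ singles span at least $t+2$ vertices of $T\sqcup T'$. By (B.4), they contribute at most $C^Ld^{t/2}q^{-t-2}\le C^Ldq^{-4}$.

*Singles in one tree, say $T$.* The last two terms vanish. Fix the values on $T$. With probability $1-O(L^2q^{-2})$, no cell of $T'$ equals $(1,1)$ or a cell of $T$ in the same group. On this event, the products of the non-single factors in the first two terms agree up to $O(C^Lq^{-2})$. The singles contribute at most $C^Ld^{t/2}q^{-t-1}\le C^L/q$. The total is $O(C^Lq^{-3})$.

*No singles.* By (B.3), replacing $w_1$ with $w_0$ costs $O(C^Lq^{g-3})$, and $q^g$ is absorbed by $n^{-g}$. It remains to show that
$$w_0(T\cup T')-w_0(T)w_0(T')=O(C^Lq^{-3}).$$
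Put $\varrho=1/p-1$. A group occupying $i$ distinct cells has
$$\pi_0(Q)=p^{i-|Q|}\Big(1-\tbinom i2\varrho q^{-2}+O(C^{|Q|}q^{-4})\Big).$$
Let $\Xi=\sum_Q|Q\cap T||Q\cap T'|$. Each of the $\Xi$ pairs of edges counted here *collides*, meaning that its edges occupy the same cell, with probability $q^{-2}$. A *coincidence* is an equality of values at two vertices in the same class and the same tree.

A collision together with a second collision or a coincidence has probability $O(L^4q^{-3})$. Without collisions, the two integrands differ by $O(C^Lq^{-2})$, so coincidences again contribute $O(C^Lq^{-3})$.

Without coincidences the loop factors are constant, and two events remain. The event of no collision contributes $-\Xi\varrho q^{-2}$. The event of exactly one collision contributes $+\Xi\varrho q^{-2}$. Both have error $O(C^Lq^{-3})$, and the main terms cancel.

Summing the three cases with Lemma B.2(ii) proves (iii). □

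### B.7 The amplifier

Let $T$ be the tree with *spine* $b_0c_1b_1\cdots c_kb_k$ and enough pendant edges that every $b_i$ has degree $j+2$. For $U\subseteq[k]$, obtain $T_U$ by contracting $b_{i-1}c_ib_i$ to one vertex for each $i\in U$. Then (3) reads
$$f_0=\sum_{U\subseteq[k]}(-1)^{|U|}\,Y_{T_U}.$$
A diagram has a *U-turn* at $i$ if the two edges at $c_i$ form a group. Extend $a^*$ linearly to combinations of the $Y_T$.

**Lemma B.7 (Small noise and factorial signal).** Let $j$ be fixed and odd, let $k\ge3$ be odd, and suppose $(k+1)(j+2)\le D$. Then
$$\mathsf{Var}f_0^\circ\lesssim1,\qquad-a^*(f_0)\ge\big((k+1)j-1\big)!!\,.$$

*Proof of the variance bound.* A U-turn at $i$ forces $b_{i-1}$ and $b_i$ onto the same variable. Summing over the variable of $c_i$ gives exactly $(n-1)\lambda/d=1$. By inclusion–exclusion, the variance is the sum over one-cluster diagrams on two copies of $T$ with no U-turns and no singles.

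By Lemma B.2 and $\ell^D=n^{O(1)}$, the diagrams of defect above a sufficiently large constant contribute $o(1)$. Every diagram has weight at most $C^D$. It therefore suffices to show that only $n^{o(1)}$ of these diagrams have bounded defect.

Let $\Gamma$ be the image of such a diagram, and let $\Gamma_0$ be the image of the two spines. Call a class *exceptional* if it contains an end of a spine, carries a loop, or meets a group of size at least three. There are $O(1)$ exceptional classes.

Let $w$ be a non-exceptional class of degree one in $\Gamma_0$. It contains exactly one spine vertex, whose two spine edges form a pair. There are no U-turns, so this vertex is some $b_i$. Its $j$ pendant edges cannot all pair with one another, since $j$ is odd. One of them must pair with a pendant edge whose leaf lies in $w$.

That pair is an edge outside $\Gamma_0$ with both ends in $\Gamma_0$. There are at most $g+1$ such edges, because $\Gamma_0$ has at most two components. Hence $\Gamma_0$ has $O(1)$ vertices of degree one. Its cycle rank is bounded, so its maximum degree is bounded too.

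Group sizes and the number of loops are bounded. Each class therefore contains $O(1)$ spine vertices, which account for $O(j)$ incident groups. Any other group at the class joins it to $\Gamma_0$ by an edge outside $\Gamma_0$, and there are at most $g+2$ of these. Thus $\Gamma$ has bounded degree.

There are $e^{O(D)}$ connected multigraphs with at most $2D$ edges and bounded cycle rank. Two copies of $T$ map to a given one of bounded degree in $e^{O(D)}$ ways. Since $e^{O(D)}=n^{o(1)}$, the bound follows.

*Proof of the signal bound.* Foldings of $T_U$ correspond to foldings of $T$ with a U-turn at every $i\in U$. Fix a folding of $T$ with two singles and with U-turn set $U_1$. The singles are adjacent in $T_U$ exactly when the path between them consists of the U-turns in a set $U_0\subseteq U$, possibly empty. The alternating sum over $U_0\subseteq U\subseteq U_1$ vanishes unless $U_0=U_1$.

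The surviving terms are therefore foldings of $T_{U_0}$ without U-turns, counted with sign $(-1)^{|U_0|}$. All contractions occur at the common endpoint of the singles, which we call the *center*. We show that $|U_0|$ is odd.

Color the $b$-vertices black and the others white. The image is a tree, so every class has one color. Every black vertex other than the center has odd degree $j+2$.

Follow the spine away from the center in either direction. Suppose its image first reverses at a vertex $v$. Then $v$ is black, since there are no U-turns. The pair formed by its spine edges separates its class from the center. Any other black vertex is reached by crossing this pair zero or two times, so $v$ is alone in its class. No single meets $v$, so its edges must pair among themselves. This contradicts its odd degree. Both halves of the spine therefore embed as paths.

If the center were white, its two edges would be the singles, and the two halves would have disjoint images away from it. Every black vertex would be alone in its class. Since $k\ge3$, some black vertex would meet no single, giving the same contradiction.

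So the center is black and alone in its class. Its degree $(|U_0|+1)j+2$ must be even, and hence $|U_0|$ is odd. Every surviving term is negative.

Finally, $T_{[k]}$ is a star with $(k+1)j+2$ edges. Take one single from $b_0$ and one from $b_k$, and pair the other edges arbitrarily. This gives $((k+1)j-1)!!$ surviving terms. □

### B.8 The matching upper bound

*Proof of Theorem 3.3.* Put $R=n^{\gamma/2}$ and fix a small $\eta>0$. If $\gamma>0$, choose an odd $j$ with $\gamma/(j+2)<\eta$, and the largest odd $k$ with $(k+1)(j+2)\le D$. Lemma B.7 and Stirling's formula give
$$\|f_0\|\lesssim R,\qquad|a^*(f_0)|\ge Rn^{-\eta},\qquad\mathsf{Var}f_0^\circ\lesssim1.$$
If $\gamma=0$, the same bounds hold for $f_0=Y_{P_2}$.

On combinations of trees with at most $D$ edges, the map $f\mapsto\sum_H\widehat f(H)H$ differs from $a$ by an operator of norm $\lesssim n^{-c}$, by Lemma B.4. By Lemma B.3, it has an inverse of norm $n^{o(1)}$. Lemma B.6(i) therefore provides a combination $f_1$ with
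$$\widehat{f_1}(H)=\widehat{f_0}(H)-\widehat{f_0^\circ}(H)\ \text{ for all trees }H,\qquad\|f_1\|\lesssim R/q.$$
Set $f=f_0-f_1$. Then $\Pi\bar f=\Pi f_0^\circ$, so
$$f=f_0^\circ+(I-\Pi)(\bar f-f^\circ)-(I-\Pi)f_1^\circ+(f-\bar f).$$
By Lemma B.6 and $q\le n$, under both hypotheses,
$$\sqrt{\mathsf{Var}_hf}\lesssim1+R\big(q^{-3/2}+\sqrt d\,q^{-2}\big).$$

Lemma B.2(ii) gives $a^*(f_1)\lesssim R/q$. The constant $c$ in Lemma B.5(ii) does not depend on $j$. For small enough $\eta$, that lemma therefore gives $|\mathsf E_1f-\mathsf E_0f|\ge\frac12sRn^{-\eta}$. Consequently,
$$\frac{\mathsf{Var}_hf}{(\mathsf E_1f-\mathsf E_0f)^2}\lesssim n^{2\eta}\Big(\frac{q^3}{\Lambda_2D!}+\frac1{\Lambda_2}+\frac{q^2}m\Big).$$
The first two terms in parentheses are at most $n^{-\varepsilon}$. The third is $O(\sqrt{q/n})$, because $\Lambda_2\ge1$. For small $\eta$, the ratio is polynomially small.

Apply Lemma B.1(ii) to $f-\mathsf E_hf$. With exactly $m$ constraints, both the variance and the squared displacement of the mean are at most $CD^2\,\mathsf{Var}_hf$. This proves (2), and Chebyshev's inequality gives the test. □

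### B.9 The corollaries

*Proof of Corollary 3.2.* Here $s$ is polynomially small. Apply Lemmas B.4, B.5(i) and B.1(i), with $H=\emptyset$ and arbitrarily large constant degree. Under both hypotheses, all joint moments of $(X_B)_{2\le e(B)\le D}$ converge to those of $(\xi_B)$. The vector therefore converges in distribution to the same nondegenerate Gaussian.

Write $f_n$ as a polynomial in this vector. A constant has AUC $1/2$. Otherwise, remove the constant term and scale the coefficients to unit norm, which preserves the AUC. Every subsequence has a further subsequence along which the coefficients converge. Along it, $f_n$ converges under both hypotheses to the same nonconstant polynomial of Gaussians. This limit has no atoms, so the AUC tends to $1/2$. □

*Proof of Corollary 3.4.* We have $\Lambda_2=n^{2\beta-1-3\alpha+o(1)}$ and $D!/q^3=n^{\gamma-3\alpha+o(1)}$. If $\beta>\beta_*(\gamma)$, Theorem 3.3 applies. If $\beta<\beta_*(\gamma)$, use Theorem 3.1 when $\gamma\le3\alpha$ and Proposition 2.1 when $\gamma>3\alpha$. □

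## C EXTENDED RELATED WORK

**Model RB and graph learning.** The detection problem, the signal $\Lambda_2$, the equality of one-constraint marginals used in Lemma B.5, and the observation of an extraction gap are taken from Anonymous (2027). We know of no earlier bound that locates the message-passing threshold for this problem. The link between tree counts and color refinement is due to Dvořák (2010) and Dell et al. (2018). It describes which graphs can be separated, without bounding the degree needed to separate two distributions.

**Trees and low-degree polynomials.** The equivalence of Montanari & Wein (2022) has been extended to growing degree by Li (2026) and Fu et al. (2026). Yu et al. (2024) show that star counts are optimal at constant degree for planted subgraphs. In the planted partition model of Dan (2026), injective tree densities have equal expectations under the two hypotheses. In our problem they differ, and the obstacle is their variance.

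**Proof techniques.** The Gaussian tree basis and the two rooted rules in Lemma B.3 come from Jones & Pesenti (2024), whose classification concerns diagrams of constant size. Bayati et al. (2015) relate the Onsager correction to backtracking, which is the role of $-I$ in (3). Bounding a variance by conditioning and inverting a triangular system follows Schramm & Wein (2022). Carpentier et al. (2025) develop related almost orthonormal invariant bases. The defect count is in the tradition of Füredi & Komlós (1981), and Lemma B.1(i) is a polynomial form of analytic depoissonization (Jacquet & Szpankowski, 1998). The steps specific to this paper are the sharp norm bound at growing degree, the shift functional $a^*$, and the use of the backtracking correction to amplify differences within variables.
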